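# The strength of Dantzig–Wolfe reformulations for general integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dantzig–Wolfe reformulation convexifies some constraints of an integer program and keeps the other $m$ constraints in the master problem. We measure its strength by its *deviation*: the least amount by which the master constraints must be relaxed so that, for every objective and every master right-hand side, an integer solution attains the Dantzig–Wolfe bound. For every pure integer program and every reformulation with a bounded subproblem, we prove that the deviation is $O(\Delta\log^{11/2}(2m))$. Here $\Delta$ is the largest normalized subdeterminant of the master matrix on the lattice of a face of the subproblem's integer hull. The factor multiplying $\Delta$ does not depend on the number of variables, on their ranges, or on the convexified constraints. The deviation is at least $\Delta/(4e)$ if the subproblem consists of blocks that are each repeated at least $m$ times, or if its hull is an $m$-fold dilate of a lattice polytope. The upper bound carries the determinant bound of discrepancy theory from the cube to all lattice polytopes. We also show that every integer matrix has a unique minimal set of rows whose convexification gives the integer hull for all integral two-sided right-hand sides and variable bounds.

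**Keywords:** Dantzig–Wolfe reformulation; Lagrangian relaxation; lattice polytope; determinant bound; covering radius

## 1. Introduction

We study integer programs whose constraints are split into two groups,

$$
(IP)\qquad \max\{c^Tx:\ Mx\le d,\ Bx\le b,\ x\in\mathbb Z^n\},
$$

where $M\in\mathbb R^{m\times n}$. The *subproblem* $X:=\{x\in\mathbb Z^n: Bx\le b\}$ includes the variable bounds and is assumed to be finite and nonempty. Its integer hull is $P:=\operatorname{conv}X$. The linear relaxation of the Dantzig–Wolfe reformulation optimizes over

$$
P_{DW}:=\{x\in P: Mx\le d\}.
$$

By Geoffrion's theorem [10], the same bound results from dualizing the *master constraints* $Mx\le d$. The polytope $P_{DW}$ contains the integer hull $P_{IP}$ of $(IP)$, and the basic question is what makes the two close.

Lübbecke and Witt [17] settled the two extreme cases for the edge formulation of the stable set problem. Nothing is gained over the linear relaxation exactly when the convexified edges form a bipartite graph. The integer hull is reached exactly when they contain every odd induced cycle. They proposed to study the reformulations between these extremes. They also left open, for general integer programs, when a proper subset of the constraints yields the integer hull.

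The quantitative results known to us need special subproblems. If $X$ is a product of blocks, the Shapley–Folkman lemma rounds a point of $P$ with an error of $m$ times the range of one block in the master rows [2, 23]. For the feasibility version, $m$ can be replaced by $O(\sqrt m)$ [1]. Such bounds grow with the ranges of the variables. Cslovjecsek et al. [6] bound the proximity of the Dantzig–Wolfe relaxation for block-structured programs in terms of Graver norms.

If $X=\{0,1\}^n$, rounding is the subject of discrepancy theory. Lovász, Spencer and Vesztergombi [16] introduced the *determinant bound* $\operatorname{detlb}(M)$, the maximum of $|\det M'|^{1/k}$ over all $k$ and all $k\times k$ submatrices $M'$. Matoušek [18] showed that it determines hereditary discrepancy up to logarithmic factors. See [12, 15] for the sharp factor and [7] for other norms. Bansal and Nagarajan [3] extended discrepancy rounding to matroid polytopes. If the subproblem has no inequalities at all, the rounding error is the covering radius of a lattice. Reis and Rothvoss [19] described it by determinants up to a polylogarithmic factor, answering a question of Kannan and Lovász [13].

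A general integer subproblem combines the difficulties of the cube and of the lattice. Rounding to a vertex of $P$ may be far too expensive. One also cannot restrict attention to the unit cube around a fractional point, because that cube need not meet $X$.

Our main result is that determinants still control the error. Let $\Delta$ be the analogue of $\operatorname{detlb}(M)$ in which sets of columns are replaced by lattice bases of the faces of $P$. We show that for every $x\in P$ and every $c$ there is a $z\in X$ with

$$
c^Tz\ge c^Tx\qquad\text{and}\qquad \|M(z-x)\|_\infty\le C\,\Delta\log^{11/2}(2m),
\tag{1}
$$

where $C$ is an absolute constant (Theorem 5). The bound is tight up to the polylogarithmic factor for repeated blocks and for dilated polytopes, though not for every $P$. We also characterize, for every integer matrix, the reformulations that give the integer hull for all integral two-sided right-hand sides and variable bounds (Theorem 3).

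## 2. The deviation of a reformulation

Fix $X$ and $M$. Let $z_{IP}(c,d)$ and $z_{DW}(c,d)$ be the maxima of $c^Tx$ over $P_{IP}$ and $P_{DW}$, with $\max\emptyset=-\infty$. The *deviation* $\rho$ is the least nonnegative number such that

$$
z_{IP}(c,d)\ \le\ z_{DW}(c,d)\ \le\ z_{IP}(c,d+\rho\mathbf 1)\qquad\forall c\in\mathbb R^n,\ d\in\mathbb R^m .
$$

All faces in this paper are nonempty, and $P$ is a face of itself. For a face $F$, let $L_F$ be the linear space parallel to $F$, and put $\Lambda_F:=L_F\cap\mathbb Z^n$. Let $Z_F$ be a matrix whose columns form a basis of $\Lambda_F$. Write $M_J$ for the submatrix of $M$ with row set $J$, and define

$$
\Delta:=\max\big\{|\det(M_JZ_F)|^{1/k}:\ F\text{ a face of }P,\ |J|=\dim F=k\ge1\big\}.
\tag{2}
$$

We set $\Delta=0$ if $P$ is a point. For $P=[0,1]^n$ we have $\Delta=\operatorname{detlb}(M)$. A face is *thick* if $F+\Lambda_F=\operatorname{aff}F$.

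We use two results from convex geometry. Below, $\Pi_W$ denotes orthogonal projection onto $W$, and $C_0,C_1,\dots$ are absolute constants. The *covering radius* of a full-rank lattice $\Lambda\subset\mathbb R^k$ with respect to a convex body $K$ is $\mu(\Lambda,K):=\min\{t\geq 0:\Lambda+tK=\mathbb R^k\}$.

**Theorem 1** (Reis and Rothvoss [19]). *For every full-rank lattice $\Lambda$ and every convex body $K$ in $\mathbb R^k$,*

$$
\mu(\Lambda,K)\le C_1\log^3(2k)\,\max_W\left(\frac{\det\Pi_W\Lambda}{\operatorname{vol}\Pi_WK}\right)^{1/\dim W},
$$

*where $W$ ranges over the nonzero subspaces for which $\Pi_W\Lambda$ is a lattice.*

**Theorem 2** (Bourgain and Milman [4]). *If $K\subset\mathbb R^k$ is a convex body with $0$ in its interior and $K^\circ$ is its polar, then $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\ge(C_2k)^{-k}$.*

Neither theorem requires $K$ to be symmetric.

**Notation.** Logarithms are natural unless a base is given, and $\log_+t:=\max\{\log t,0\}$. The determinant of a lattice is its covolume in its linear span. The zero lattice has determinant $1$. The dual lattice $\Lambda^*$ consists of the linear functionals on $\operatorname{span}\Lambda$ that are integral on $\Lambda$.

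## 3. Strongest possible Dantzig–Wolfe reformulations

### 3.1. A fixed subproblem

The determinants in (2) play the role that subdeterminants play for linear relaxations.

**Proposition 1.** *Let $M$ be integral. If $\Delta\le1$, then $P_{DW}=P_{IP}$ for every integral $d$. The converse holds if the maximum in (2) is attained on a thick face.*

**Proof.** Let $x$ be a vertex of $P_{DW}$ and let $F$ be the smallest face of $P$ containing it. If $F$ is a vertex, then $x$ is integral. Otherwise there is a set $J$ of tight master rows for which $M_JZ_F$ is square and nonsingular. Write $x=v+Z_F\lambda$ with $v$ a vertex of $F$. Then $M_JZ_F\lambda=d_J-M_Jv$ is integral. If $\Delta\le1$, the matrix $M_JZ_F$ is unimodular, so $x$ is integral.

Conversely, let $F$ be thick and $|\det(M_JZ_F)|\ge2$. There is a nonintegral $x\in\operatorname{aff}F$ with $M_Jx$ integral. After a translation by a vector of $\Lambda_F$ we may assume $x\in F$. Put $d_J=M_Jx$ and take the other entries of $d$ large. Then $x$ is a fractional vertex of $P_{DW}$. □

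### 3.2. Arbitrary right-hand sides

Now fix an integer matrix $A$ with rows $a_i^T$, $i\in I$. We consider all systems

$$
b_i^-\le a_i^Tx\le b_i^+\quad(i\in I),\qquad x^-\le x\le x^+,\qquad x\in\mathbb Z^n
\tag{3}
$$

with integral $b^\pm$ and $x^\pm$. For $I'\subseteq I$, let $X(I')$ be the set of integer points satisfying the variable bounds and the rows in $I'$. Let $P_{DW}(I')$ be the intersection of $\operatorname{conv}X(I')$ with the remaining constraints.

Write $h\sqsubseteq g$ if every entry of $(h,Ah)$ lies between $0$ and the corresponding entry of $(g,Ag)$. The $\sqsubseteq$-minimal nonzero integer vectors are the *Graver elements*. Every integer vector $v$ is a sum of Graver elements $g\sqsubseteq v$, and every subsum $h$ satisfies $h\sqsubseteq v$. Call row $i$ *essential* if $|a_i^Tg|\ge2$ for some Graver element $g$.

**Theorem 3.** *We have $P_{DW}(I')=P_{IP}$ for all systems (3) if and only if $I'$ contains all essential rows.*

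**Proof.** Suppose $i\notin I'$ and $a_i^Tg\ge2$ for a Graver element $g$. Let (3) express the conditions $x\sqsubseteq g$ and $a_i^Tx\le1$. Its only integer solution is $0$. On the other hand $0,g\in X(I')$, so $g/(a_i^Tg)\in P_{DW}(I')$.

For the converse, it suffices to show that $P_{DW}(I')=P_{DW}(I'\cup\{i\})$ whenever row $i$ is not essential. This follows if

$$
\{x\in\operatorname{conv}X(I'):\ b_i^-\le a_i^Tx\le b_i^+\}
$$

has integral vertices. A vertex $x$ of this polytope that is not a vertex of $\operatorname{conv}X(I')$ lies on an edge $[y,y']$ of the latter, with $a_i^Ty<a_i^Tx<a_i^Ty'$ and $a_i^Tx\in\mathbb Z$.

We use the standard argument relating Graver elements to edges [8]. Decompose $y'-y$ into Graver elements as above. For every subsum $h$, both $y+h$ and $y'-h$ belong to $X(I')$. Their midpoint lies on the edge, so both points do. Each summand changes $a_i^Th$ by at most one. Hence some subsum has $a_i^T(y+h)=a_i^Tx$, and $x=y+h$ is integral. □

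For $I'=\emptyset$, comparison with the Hoffman–Kruskal theorem [11] shows that $A$ has no essential row exactly when it is totally unimodular. The essential rows are the counterpart of the edges on odd induced cycles in [17]. Theorem 3 does not contain that result, which concerns one fixed right-hand side.

## 4. Dantzig–Wolfe reformulations between the extremes

We return to a fixed subproblem $X$ and a real matrix $M$.

### 4.1. Lower bound

The lower bound is the volume argument of [16], adapted to one-sided constraints.

**Theorem 4.** *If the maximum in (2) is attained on a thick face, then $\rho\ge\Delta/(4e)$.*

**Proof.** Assume $\Delta>0$, and let $F,J,k$ attain the maximum with $F$ thick. Fix $x\in F$. Taking $d=Mx$ and varying $c$ shows that $x$ is a convex combination of points $z\in X$ with $M(z-x)\le\rho\mathbf 1$. These points lie in $F$.

Under this combination, each entry of $M(z-x)$ has mean zero and is at most $\rho$. Its absolute value therefore has mean at most $2\rho$. Hence some $z\in X\cap F$ satisfies $\|M_J(z-x)\|_1\le2k\rho$.

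Since $F$ is thick, the $\ell_1$-balls of radius $2k\rho$ centered at $M_J\Lambda_F$ cover $\mathbb R^k$. Thus $\Delta^k\le(4k\rho)^k/k!\le(4e\rho)^k$. □

### 4.2. Upper bound

The idea is to assign to each face a bounded reward that records how coarse its lattice is. We then minimize the cost of moving away from the given point, less the reward of the face reached. At a minimizer, no nearby face can obstruct movement in the coarse directions of the lattice, since such a face would carry a larger reward. We turn this into a volume estimate, and Theorem 1 supplies a lattice point.

We work in the space of the master rows. Put

$$
\ell:=\log(4m),\qquad \varepsilon:=1/(C_0\ell^{9/2}),
$$

where $C_0$ is fixed in Lemma 5. In Lemmas 1–5, $P\subset\mathbb R^m$ is a polytope whose vertices lie in a translate of a lattice $\Lambda\subset\mathbb R^m$, and $\Lambda_F:=\Lambda\cap L_F$. We assume:

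$$
\text{for each $k$-dimensional face $F$, all $k\times k$ minors of a basis of $\Lambda_F$ lie in $[-\varepsilon^k,\varepsilon^k]$.}
\tag{4}
$$

A weight vector $q\in[1,\infty)^m$ defines the Euclidean norm $|u|_q^2:=\sum_jq_ju_j^2$. We write $\tau=\tau(q):=\sum_jq_j$. Determinants of lattices and dual lattices are taken in this norm and its dual norm. By (4) and the Cauchy–Binet formula, every face of dimension $k\ge1$ satisfies

$$
(\det\Lambda_F)^2\le\varepsilon^{2k}\sum_{|J|=k}\prod_{j\in J}q_j\le\frac{(\varepsilon^2\tau)^k}{k!}\le\Big(\frac{e\varepsilon^2\tau}{k}\Big)^k .
\tag{5}
$$

Matoušek [18] uses row weights in the same way.

#### 4.2.1. Flags and rewards

A *flag* is a chain of faces $F_0\subset\dots\subset F_p=P$ with $\dim F_i=i$. Its *heights* are

$$
h_i:=\det\Lambda_{F_i}/\det\Lambda_{F_{i-1}}.
$$

Equivalently, $h_i$ is the least positive distance from a vector of $\Lambda_{F_i}$ to $L_{F_{i-1}}$. In particular, heights are nondecreasing in $q$.

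**Lemma 1.** *Every flag has the following properties.*

*(a) If $S\subseteq\{1,\dots,p\}$ and $|S|=k\ge1$, then $\prod_{i\in S}h_i\le(e\varepsilon^2\tau/k)^{k/2}$.*

*(b) Let $s\le t$, and let $D\subseteq\Lambda_{F_t}^*$ be a sublattice of rank $k$ whose elements vanish on $L_{F_s}$. Then $1/\det D\le\prod_{i\in S}h_i$ for some $k$-element set $S\subseteq\{s+1,\dots,t\}$.*

**Proof.** (a) We show by induction on $p$ that some face $G$ of dimension $|S|$ has $\det\Lambda_G\ge\prod_{i\in S}h_i$. The claim then follows from (5). For $p=0$ this is trivial.

Let $G'\subseteq F_{p-1}$ be such a face for $S\setminus\{p\}$. We may assume $p\in S$. The faces of dimension $\dim G'+1$ containing $G'$ correspond to the extreme rays of the tangent cone of $P$ at $G'$, taken modulo $L_{G'}$. These rays generate the cone, so one of these faces, say $G$, is not contained in $F_{p-1}$.

Let $v$ generate $\Lambda_G$ modulo $\Lambda_{G'}$. Then $v\notin L_{F_{p-1}}$, and

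$$
\det\Lambda_G/\det\Lambda_{G'}=\operatorname{dist}(v,L_{G'})\ge\operatorname{dist}(v,L_{F_{p-1}})\ge h_p .
$$

(b) Choose a basis $y_1,\dots,y_k$ of $D$ in echelon form: there are indices $s<i_1<\dots<i_k\le t$ such that $y_r$ vanishes on $L_{F_{i_r-1}}$ but not on $L_{F_{i_r}}$. Let $e_1,\dots,e_t$ be an orthonormal basis adapted to the flag. Integrality gives $|y_r(e_{i_r})|\ge1/h_{i_r}$. The matrix $(y_r(e_{i_{r'}}))_{r,r'}$ is triangular, so the Cauchy–Binet formula yields $\det D\ge\prod_r1/h_{i_r}$. □

For a scale $a>0$ and a sublattice $D\subseteq\Lambda_F^*$, put

$$
v_a(D):=-\log\det D-\operatorname{rank}D\cdot\log a .
$$

We call $D$ *$a$-optimal* for $(F,q)$ if it maximizes $v_a$. Such a $D$ exists, and it satisfies $D=\Lambda_F^*\cap\operatorname{span}D$. Informally, it collects the directions in which $\Lambda_F$ has spacing at least $a$. These sublattices belong to the canonical filtration of $\Lambda_F^*$, which is also a main tool in [19]. Define

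$$
\Psi_a(F,q):=\max_{D\subseteq\Lambda_F^*}v_a(D)\ +\ \max_{\text{flags through }F}\ \sum_{i>\dim F}\log_+\frac{eh_i}{a}.
$$

The second term accounts for directions that were lost in passing from $P$ to $F$. The function $\Psi_a$ is continuous in $q$, because all the logarithms of determinants are uniformly Lipschitz in $(\log q_j)_j$.

**Lemma 2.** *Let $D$ be $a$-optimal for $(F,q)$, and let $U:=\operatorname{span}D$.*

*(a) We have $0\le\Psi_a(F,q)\le4\varepsilon^2\tau/a^2$ and $a^2\dim U\le e\varepsilon^2\tau$.*

*(b) If $a'>a$ and $D'$ is $a'$-optimal for $(F,q)$, then $D'\subseteq D$.*

*(c) Let $G$ be a face of $F$ and let $q'\ge q$. Let $H$ be the symmetric operator on $U$ for which $\langle y,Hy\rangle$ is the squared dual $q'$-norm of the restriction $y|_{L_G}$. Then $0\preceq H\preceq \mathrm{Id}$ and*

$$
\Psi_a(G,q')-\Psi_a(F,q)\ge\tfrac12\operatorname{tr}(\mathrm{Id}-H).
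$$

**Proof.** (a) Taking the zero sublattice shows $\Psi_a\ge0$. Choose a flag attaining the second maximum. By Lemma 1(b), $\Psi_a(F,q)\le\sum_{i=1}^p\log_+(eh_i/a)$. If exactly $k\geq1$ of these terms are positive, Lemma 1(a) bounds their sum by

$$
\frac k2\log\frac{e^3\varepsilon^2\tau}{ka^2}\le\frac{e^2\varepsilon^2\tau}{2a^2}\le\frac{4\varepsilon^2\tau}{a^2}.
$$

If $r=\dim U\ge1$, then $v_a(D)\ge0$ and Lemma 1 give $a^r\le1/\det D\le(e\varepsilon^2\tau/r)^{r/2}$.

(b) Put $\delta=\operatorname{rank}D'-\operatorname{rank}(D\cap D')$. The standard inequality $\det(D+D')\det(D\cap D')\le\det D\det D'$ gives

$$
v_a(D+D')+v_{a'}(D\cap D')\ge v_a(D)+v_{a'}(D')+\delta\log(a'/a).
$$

Optimality forces $\delta=0$, so $D'\subseteq\Lambda_F^*\cap U=D$.

(c) Restricting a functional and increasing the weights can only decrease its dual norm. Thus the eigenvalues $\lambda_i$ of $H$ lie in $[0,1]$.

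Let $D_0$ consist of the elements of $D$ that vanish on $L_G$. Its rank $r$ equals $\dim\ker H$, because $L_G$ is spanned by lattice vectors. The restrictions of the elements of $D$ form a sublattice $\bar D\subseteq\Lambda_G^*$. Its determinant with respect to $q'$ is $(\det D/\det D_0)\prod_{\lambda_i>0}\lambda_i^{1/2}$. Therefore the first term of $\Psi_a(G,q')$ is at least

$$
v_a(D)-v_a(D_0)-\tfrac12\sum_{\lambda_i>0}\log\lambda_i .
$$

For the second term, take a flag through $G$ and $F$ whose part above $F$ is optimal for $(F,q)$. Apply Lemma 1(b) to $D_0$ and use the monotonicity of heights. The steps between $G$ and $F$ then contribute at least $r+v_a(D_0)$.

Adding the two estimates, the total increase is at least

$$
r-\tfrac12\sum_{\lambda_i>0}\log\lambda_i\ \ge\ \tfrac12\sum_i(1-\lambda_i).\qquad\square
$$

We combine logarithmically many scales. Put

$$
N:=\lceil\log_2(5m)\rceil,\qquad a_i:=\frac{2^i\varepsilon}{\sqrt m},\qquad T_i:=\frac{a_i^2}{96N\varepsilon^2}\qquad(0\le i\le N).
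$$

The *reward* is

$$
\Psi(F,q):=\tfrac14(\dim P-\dim F)+6\sum_{i=0}^{N-1}T_i\,\Psi_{a_i}(F,q).
$$

Since $\tau\ge m$, Lemma 2(a) gives

$$
0\le\Psi(F,q)\le\tau(q)/2 .
\tag{6}
$$

By Lemma 2(c), no summand of $\Psi$ decreases when $q$ increases or when $F$ is replaced by one of its faces.

#### 4.2.2. Choosing a face

We measure movement by a hyperbolic cosine potential, as is common in discrepancy theory [22], and optimize the weights at the same time. For $u\in\mathbb R^m$ define

$$
E(u):=\sum_jq_j(\cosh u_j-1),\qquad q^u:=(q_j\cosh u_j)_j .
$$

The Hessian of $E$ at $u$ is $\operatorname{diag}(q^u)$, and $E(u)\ge|u|_q^2/2$.

**Lemma 3.** *Suppose that $0\in P$ and that $c^Tx\le(m/\ell)\|x\|_\infty$ for all $x\in P$. Then there are a face $F$, a point $x\in\operatorname{relint}F$ and weights $q$ with*

$$
\tau\le8m,\qquad\|x\|_\infty\le2\ell,\qquad c^Tx\ge-2m,
$$

*such that the following holds. Whenever $x+u$ lies in a face $G$ of $F$,*

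$$
|c^Tu|\le\tau+E(u)\qquad\text{and}\qquad\Psi(G,q^u)-\Psi(F,q)\le3E(u).
\tag{7}
$$

**Proof.** For a face $F$, a point $x\in F$ and $q\in[1,\infty)^m$, let

$$
\Gamma(F,x,q):=\sum_j\Big(q_j+\frac{\cosh x_j}{q_j}\Big)-\Psi(F,q).
$$

By (6), $\Gamma\ge\sum_j(q_j/2+\cosh x_j/q_j)$. Hence $\Gamma\ge\tau/2$ and $\Gamma\ge\exp(\|x\|_\infty/2)$. In particular, $\Gamma-c^Tx$ attains its minimum. Let $(F,x,q)$ be a minimizer.

Comparison with $(P,0,\mathbf 1)$ gives $\Gamma-c^Tx\le2m$. Thus $c^Tx\ge-2m$ and

$$
\Gamma\le2m+(2m/\ell)\log\Gamma .
$$

If $\Gamma>4m$, then $\log\Gamma\le\ell\,\Gamma/(4m)$, and the last inequality gives $\Gamma\le4m$, a contradiction. So $\Gamma\le4m$, which proves the bounds on $\tau$ and $\|x\|_\infty$.

Passing to a proper face increases $\Psi$ by at least $1/4$, so $x\in\operatorname{relint}F$. Stationarity in $x$ gives

$$
c^Tu=\sum_j\frac{u_j\sinh x_j}{q_j}\qquad\forall u\in L_F .
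$$

Moreover $q_j^2\ge\cosh x_j$, since otherwise a small increase of $q_j$ would lower $\Gamma$. It follows that $|c^Tu|\le\sum_jq_j|u_j|\le\tau+E(u)$.

Finally, compare the minimizer with $(G,x+u,q^u)$. Since $q^u\ge q$ and $\tau(q^u)-\tau(q)=E(u)$,

$$
\Psi(G,q^u)-\Psi(F,q)\le E(u)+\sum_j\frac{\cosh(x_j+u_j)-\cosh x_j-u_j\sinh x_j}{q_j}.
$$

We have $|\sinh t-t|\le\cosh t-1$ for all real $t$. The $j$th numerator is therefore at most $2\cosh x_j\,(\cosh u_j-1)\le2q_j^2(\cosh u_j-1)$. This proves (7). □

#### 4.2.3. A volume estimate

Fix $F,x,q$ as in Lemma 3. We identify $L_F$ with its dual through the $q$-inner product. All lengths, volumes and orthogonal complements now refer to this Euclidean space. Let

$$
K:=\{u\in F-x:\ E(u)\le\tau\}.
$$

This is a convex body in $L_F$ with $0$ in its interior.

Let $D_i$ be $a_i$-optimal for $(F,q)$, and put $U_i:=\operatorname{span}D_i$. We have $a_N^2\ge25\varepsilon^2m>e\varepsilon^2\tau$. Hence Lemma 2(a) and (b) give

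$$
\{0\}=U_N\subseteq U_{N-1}\subseteq\dots\subseteq U_0\subseteq U_{-1}:=L_F .
$$

Rogers [20] showed that a polytope has large volume if its faces are far from the origin relative to their codimension; see also [14]. The next lemma is a statement of this kind for projections of sections. Codimension is replaced by the trace in Lemma 2(c), and the proof is by integration by parts.

**Lemma 4.** *Let $0\le i<N$, and let $W\subseteq U_i\cap U_{i+1}^\perp$ be a subspace of dimension $r\ge1$. Then*

$$
\operatorname{vol}\Pi_W(K\cap U_{i+1}^\perp)\ge\big(\sqrt{T_i}/C_3\big)^r .
$$

**Proof.** Write $T=T_i$ and $Q=(F-x)\cap U_{i+1}^\perp$. For $y\in W$ define

$$
\Phi(y):=\max_{u\in Q}\big(\langle y,u\rangle-E(u)\big)\ \ge0 .
$$

Since $E$ is strongly convex, the maximizer $u(y)$ is unique and Lipschitz in $y$, and $\nabla\Phi(y)=\Pi_Wu(y)$. Near the origin, $\Phi(y)=|y|^2/2+o(|y|^2)$. By convexity, $\Phi$ is bounded below by a positive multiple of $\min\{|y|^2,|y|\}$.

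*Step 1: the Hessian.* We claim that for almost every $y\in W$,

$$
r-\operatorname{tr}\nabla^2\Phi(y)\le E(u(y))/T .
\tag{8}
$$

Fix a face $G$ of $F$, and consider the set of $y$ with $x+u(y)\in\operatorname{relint}G$. On this set, $u(y)$ is also the maximizer over the affine space $(\operatorname{aff}G-x)\cap U_{i+1}^\perp$. The latter maximizer is a smooth function of $y$. Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree.

Implicit differentiation therefore shows the following for almost every such $y$. For $w\in W$, the number $\langle w,\nabla^2\Phi(y)w\rangle$ is the squared dual $q^{u(y)}$-norm of the restriction of $w$ to $L_G\cap U_{i+1}^\perp$.

Let $H$ be the operator on $U_i$ from Lemma 2(c), formed with $G$ and $q'=q^{u(y)}$. The functionals on $L_G$ that vanish on $L_G\cap U_{i+1}^\perp$ are exactly the restrictions of elements of $U_{i+1}$. Hence

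$$
\langle w,\nabla^2\Phi(y)w\rangle=\min_{w'\in U_{i+1}}\langle w+w',H(w+w')\rangle .
$$

A minimizer $w'$ can be chosen linearly in $w$, and $|w+w'|\ge|w|$ because $w\perp w'$. By the min–max principle, for each $k\le r$ the $k$th smallest eigenvalue of $H$ is at most that of $\nabla^2\Phi(y)$. Together with $H\preceq\mathrm{Id}$, this gives

$$
r-\operatorname{tr}\nabla^2\Phi(y)\le\operatorname{tr}(\mathrm{Id}-H).
$$

Lemma 2(c) and (7) give $3T\operatorname{tr}(\mathrm{Id}-H)\le3E(u(y))$, which proves (8).

*Step 2: an integral.* For $t>0$ put

$$
Z(t):=t^{-r/2}\int_We^{-\Phi(y)/t}\,dy ,
$$

and let $\mathbb E_t$ denote expectation under the density proportional to $e^{-\Phi/t}$. Dominated convergence shows that $Z(t)\to(2\pi)^{r/2}$ as $t\to0$.

The gradient $\nabla\Phi$ is bounded and Lipschitz, and the density decays exponentially. Integration by parts thus gives

$$
\mathbb E_t\langle y,\nabla\Phi\rangle=rt,\qquad\mathbb E_t|\nabla\Phi|^2=t\,\mathbb E_t\operatorname{tr}\nabla^2\Phi .
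$$

Since $\Phi\ge0$, we have $E(u(y))\le\langle y,\nabla\Phi(y)\rangle$. So (8) implies

$$
\mathbb E_t|\nabla\Phi|^2\ge rt(1-t/T).
$$

Also $E(u(y))\ge|u(y)|^2/2\ge|\nabla\Phi(y)|^2/2$, and therefore $\Phi\le\langle y,\nabla\Phi\rangle-|\nabla\Phi|^2/2$. Consequently

$$
\frac{tZ'(t)}{Z(t)}=\frac{\mathbb E_t\Phi}{t}-\frac r2\le r-\frac r2\Big(1-\frac tT\Big)-\frac r2=\frac{rt}{2T}.
$$

Integrating from $0$ to $T$ yields

$$
\int_We^{-\Phi(y)/T}\,dy\le(2\pi eT)^{r/2}.
\tag{9}
$$

*Step 3: the polar body.* Let $R:=\Pi_W(K\cap U_{i+1}^\perp)$. Lemma 2(a) gives $ra_i^2\le e\varepsilon^2\tau$, so $rT\le\tau$.

Let $y\in rT\,R^\circ$ and $u\in Q$. If $E(u)\le\tau$, then $\langle y,u\rangle\le rT$. Otherwise $(\tau/E(u))u\in K\cap U_{i+1}^\perp$ by convexity, so $\langle y,u\rangle\le rT\,E(u)/\tau\le E(u)$. In both cases $\langle y,u\rangle-E(u)\le rT$, and hence $\Phi(y)\le rT$.

Now (9) gives

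$$
e^{-r}(rT)^r\operatorname{vol}R^\circ\le(2\pi eT)^{r/2}.
$$

Theorem 2 completes the proof, with $C_3=e\sqrt{2\pi e}\,C_2$. □

#### 4.2.4. Finding the integer point

**Lemma 5.** *If $C_0$ is sufficiently large, then $K+\Lambda_F=L_F$.*

**Proof.** For $-1\le i<N$ put $V_i:=U_i\cap U_{i+1}^\perp$, and let

$$
\Lambda_i:=\Pi_{V_i}(\Lambda_F\cap U_{i+1}^\perp),\qquad K_i:=\Pi_{V_i}(K\cap U_{i+1}^\perp).
$$

The spaces $U_i$ are spanned by dual lattice vectors, so $\Lambda_i$ is a full-rank lattice in $V_i$. Let $\mu_i:=\mu(\Lambda_i,K_i)$, with $\mu_i=0$ if $V_i=\{0\}$. We bound $\mu_i$ by Theorem 1.

Let $W\subseteq V_i$ be an $r$-dimensional subspace for which $\Pi_W\Lambda_i$ is a lattice. Then $D:=\Lambda_F^*\cap(U_{i+1}+W)$ has rank $\operatorname{rank}D_{i+1}+r$. For a subspace $U$ spanned by dual lattice vectors, we have the identity $\det(\Lambda_F\cap U^\perp)=\det\Lambda_F\cdot\det(\Lambda_F^*\cap U)$. Together with the optimality of $D_{i+1}$, it gives

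$$
\det\Pi_W\Lambda_i=\frac{\det D_{i+1}}{\det D}\le a_{i+1}^r .
\tag{10}
$$

For $i\ge0$, Theorem 1, Lemma 4 and (10) yield

$$
\mu_i\le C_1\ell^3\,\frac{C_3a_{i+1}}{\sqrt{T_i}}=2C_1C_3\,\ell^3\varepsilon\sqrt{96N}.
$$

For $i=-1$ we use the first term of $\Psi$. By (7), $E(u)\ge1/12$ on the relative boundary of $F-x$. If $|u|\le1/4$, then $\|u\|_\infty\le1/4$ and $E(u)\le|u|^2\le1/16$. So $K$ contains the ball of radius $1/4$ around $0$. Hence $\Pi_WK_{-1}$ contains a cube of side length $1/(2\sqrt m)$, and (10) gives

$$
\mu_{-1}\le C_1\ell^3\cdot2\sqrt m\,a_0=2C_1\ell^3\varepsilon .
$$

Since $N=O(\ell)$, we obtain $\sum_i\mu_i=O(\ell^{9/2}\varepsilon)$. We fix $C_0$ so that this sum is at most $1$.

Any vector in $U_{i+1}^\perp$ can be moved into $U_i^\perp$ by subtracting a vector of $\Lambda_F$ and a vector of $\mu_iK$. Apply this for $i=N-1,\dots,-1$. Since $U_N^\perp=L_F$ and $U_{-1}^\perp=\{0\}$, we get

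$$
L_F=\Lambda_F+\Big(\sum_i\mu_i\Big)K\subseteq\Lambda_F+K.\qquad\square
$$

We can now prove the main result, in the setting of Section 2.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $P\subset\mathbb R^n$ be a polytope with integral vertices, let $X=P\cap\mathbb Z^n$, and let $M\in\mathbb R^{m\times n}$. For every $x^0\in P$ and every $c\in\mathbb R^n$ there is a $z\in X$ with*

$$
c^Tz\ge c^Tx^0\qquad\text{and}\qquad\|M(z-x^0)\|_\infty\le C\,\Delta\log^{11/2}(2m).
$$

*In particular, $\rho\le C\,\Delta\log^{11/2}(2m)$.*

**Proof.** Replace $x^0$ by a vertex of $\{x\in P:Mx=Mx^0\}$ that maximizes $c$. Then replace $P$ by the smallest face containing $x^0$, which does not increase $\Delta$. Now $x^0\in\operatorname{relint}P$, and $M$ is injective on $L_P$.

If $P$ is a point, we are done. Otherwise $\Delta>0$, and we scale $M$ so that $\Delta=\varepsilon$. We identify $P$, its lattice and the objective with their images under $M$. Then (4) holds, and it suffices to find a lattice point $z\in P$ with $c^Tz\ge c^Tx^0$ and $\|z-x^0\|_\infty\le23\ell$.

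We first gain some objective value that can be spent on rounding. Let $x^1$ maximize $c$ over $\{x\in P:\|x-x^0\|_\infty\le18\ell\}$, and put $g:=c^T(x^1-x^0)$. Take any $x\in P$, and let $\delta=\|x-x^1\|_\infty$. The point $x^0+\frac{18\ell}{18\ell+\delta}(x-x^0)$ is feasible for this maximization, which gives

$$
c^T(x-x^1)\le\frac{g}{18\ell}\,\|x-x^1\|_\infty .
$$

If $g=0$, then $c$ is constant on $P$, and we replace it by $0$. Otherwise we scale $c$ so that $g=18m$. In both cases, after translating $x^1$ to the origin, Lemma 3 applies. Let $F,x,q$ be as given there.

Let $v$ be a vertex of $F$. By Lemma 5, there is a $u\in K$ with $z:=x+u\in v+\Lambda_F$. If $F$ is itself a vertex, take $u=0$. Thus $z$ is a lattice point of $F$.

From $E(u)\le\tau\le8m$ and $q\ge\mathbf 1$ we get $\|u\|_\infty\le\log(18m)\le3\ell$. Therefore

$$
\|z-x^0\|_\infty\le18\ell+2\ell+3\ell=23\ell .
$$

Lemma 3 also gives $c^T(z-x^1)\ge-2m-2\tau\ge-18m$. If $g=18m$, this says $c^Tz\ge c^Tx^0$. If $g=0$, that inequality is automatic.

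Undoing the scaling, the error is at most $23\ell\Delta/\varepsilon=23C_0\,\ell^{11/2}\Delta$. □

## 5. A geometric result for lattice polytopes

Theorem 5 can be stated without reference to optimization. Suppose that every point in the affine hull of a face is close to a lattice point of that affine hull. Then the inequalities of the polytope can be respected as well, at a polylogarithmic cost.

**Theorem 6.** *Let $P\subset\mathbb R^m$ be a polytope with vertices in a lattice $\Lambda$. Suppose that for each face $F$, every point of $\operatorname{aff}F$ is within $\ell_\infty$-distance $\mu$ of $\Lambda\cap\operatorname{aff}F$. Then every $x\in P$ is a convex combination of points of $P\cap\Lambda$ within $\ell_\infty$-distance $2C\mu\log^{11/2}(2m)$ of $x$.*

**Proof.** Let the columns of $M$ form a basis of $\Lambda$, and consider the preimage of $P$ under $M$. If $M_JZ_F$ is nonsingular, the hypothesis gives $M_J\Lambda_F+[-\mu,\mu]^k=\mathbb R^k$. Hence $\Delta\le2\mu$. By Theorem 5, no linear functional separates $x$ from the stated set of lattice points. □

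## 6. Dantzig–Wolfe reformulations for structured programs

### 6.1. Short edge directions

A *primitive edge direction* of $P$ is a generator of $\Lambda_F$ for an edge $F$. It can be much shorter than the edge itself.

**Corollary 1.** *If $\|Mg\|_2\le\gamma$ for every primitive edge direction $g$ of $P$, then $\rho\le C\gamma\log^{11/2}(2m)$.*

**Proof.** A $k$-dimensional face $F$ has linearly independent primitive edge directions $g_1,\dots,g_k$. They generate a full-rank sublattice of $\Lambda_F$, so

$$
|\det(M_JZ_F)|\le|\det(M_Jg_1,\dots,M_Jg_k)| .
\tag{11}
$$

Hadamard's inequality gives $\Delta\le\gamma$. □

### 6.2. Repeated blocks and dilated subproblems

Many decompositions, such as those for cutting stock, have a large number of identical blocks. For these, the lower and upper bounds agree up to the polylogarithmic factor.

**Corollary 2.** *We have*

$$
\frac{\Delta}{4e}\le\rho\le C\,\Delta\log^{11/2}(2m)
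$$

*in each of the following cases.*

*(a) $X=X_1\times\dots\times X_s$ and $M=(M^1,\dots,M^s)$, where each pair $(X_t,M^t)$ occurs at least $m$ times. In this case $\Delta=\operatorname{detlb}(\widehat M)$, where the columns of $\widehat M$ are the vectors $M^tg$ for the primitive edge directions $g$ of the polytopes $\operatorname{conv}X_t$.*

*(b) $P=tP'$ for an integer $t\ge m$ and a polytope $P'$ with integral vertices.*

**Proof.** We may assume $\Delta>0$. By Theorems 4 and 5, it suffices to show that (2) is attained on a thick face.

(a) Every edge of $P$ is parallel to an edge of one block. So (11) gives $\Delta\le\operatorname{detlb}(\widehat M)$. Conversely, any $k\le m$ columns of $\widehat M$ can be realized by edges in $k$ distinct blocks. The product of these edges with vertices of the other blocks is a face of $P$. The $k$ primitive directions form a basis of its lattice, and the face contains a fundamental parallelepiped. It is therefore thick, and its determinants in (2) are the $k\times k$ minors of the chosen columns.

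(b) Let $F=tF'$ have dimension $k\le m$, and choose affinely independent vertices $v_0,\dots,v_k$ of $F'$. Since $t\ge k$, the face $F$ contains $tv_0+\sum_{i=1}^k[0,1](v_i-v_0)$. The translates of this parallelepiped by $\Lambda_F$ cover $\operatorname{aff}F$, so $F$ is thick. □

### 6.3. Packing-type master constraints

When fractional solutions can be scaled down, the deviation bounds the ordinary integrality gap, with no constraint violated.

**Corollary 3.** *Suppose that $0\in X$ and $d\ge\beta\mathbf 1$ for some $\beta>0$. Then*

$$
z_{IP}(c,d)\ge\Big(1-\frac{C\,\Delta\log^{11/2}(2m)}{\beta}\Big)\,z_{DW}(c,d).
$$

**Proof.** Both optimal values are nonnegative, so by Theorem 5 we may assume $\rho<\beta$. Let $x\in P_{DW}$ be optimal. The point $x'=(1-\rho/\beta)x$ lies in $P$ and satisfies $Mx'\le d-\rho\mathbf 1$. Hence $z_{IP}(c,d)\ge c^Tx'$, and Theorem 5 gives the claim. □

## 7. Discussion

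The subdeterminants of the master matrix on the face lattices of the subproblem bound the deviation of every Dantzig–Wolfe reformulation with a bounded, pure integer subproblem. For integral data, determinants in $\{0,\pm1\}$ give the integer hull. For repeated blocks and dilated subproblems, the determinants also give a matching lower bound, up to a polylogarithmic factor.

A logarithmic factor is unavoidable even for the cube. The Haar matrix $A$ of order $2^k$ has $\operatorname{detlb}(A)\le2$ and discrepancy at least $k$ [15]. If $M$ consists of the rows of $A$ and $-A$, the point $\frac12\mathbf 1$ shows that $\rho\ge k/2$. We do not expect the exponent $11/2$ to be optimal. Three of the logarithms come from Theorem 1, and any improvement of that theorem carries over directly.

The lower bound needs some hypothesis such as thickness. If $P=\operatorname{conv}\{0,e_1,\dots,e_m\}$ and $M$ is a Hadamard matrix, then $\Delta\ge\sqrt m$ while $\rho\le2$. We do not know whether the volume per integer point of the faces, used in place of their lattice determinants, describes the deviation of every lattice polytope up to a polylogarithmic factor.

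Finally, the proof of Theorem 5 shows existence only, as did the original proof of Spencer's discrepancy theorem [21]. That theorem was later made algorithmic [5]. An efficient version of Theorem 5 that accesses $X$ only through the pricing problem would give a primal heuristic with a guarantee for column generation on general integer programs.
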